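# Tight Dimension Bounds for $\ell_p$ Embeddings of Sparse Distance Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many dimensions are needed to embed a set of items so that $m$ given comparisons, each of the form "$x$ is closer to $y$ than to $z$", all hold. For the Euclidean distance the answer is $\Theta(\sqrt m)$. For the other $\ell_p$ distances, the best known upper bounds were $O(m)$ for finite $p$ and $O(m^{2/3})$ for $p=\infty$, against lower bounds of about $\sqrt m$. Our main result is that $O(\sqrt m)$ dimensions suffice for every finite $p\ge1$. This is optimal for integer $p$, and within a logarithmic factor of optimal for every other $p$. For $\ell_\infty$ the answer is larger, namely $\Theta(\sqrt{m\log m})$. The same constructions reduce the dimension needed to preserve $k$-nearest-neighbor rankings from quadratic to nearly linear in $k$.

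## 1 Introduction

Embeddings are often learned from comparisons. In contrastive learning and ordinal embedding, the data are triplets $(x,y,z)$, each stating that $x$ should be closer to $y$ than to $z$. The distance need not be Euclidean. Translational models of knowledge bases, for example, are trained with either $\ell_1$ or $\ell_2$ [8]. Since memory and query time grow with the dimension, one wants to know how small the dimension can be.

Call a set of triplets *consistent* if some metric satisfies all of them. Let $D_p(m)$ be the least $d$ such that every consistent set of at most $m$ triplets can be satisfied in $\ell_p^d$. Avdiukhin, Chatziafratis, Fischer and Yaroslavtsev [6] proved that $D_2(m)=\Theta(\sqrt m)$. For the other norms they left polynomial gaps:
$$\tilde\Omega(\sqrt m)\le D_p(m)\le O(m),\qquad \tilde\Omega(\sqrt m)\le D_\infty(m)\le O(m^{2/3}).$$
To our knowledge, these bounds have not been improved.

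The Euclidean case is special because the score $\|x-y\|_2^2-\|x-z\|_2^2$ is a *quadratic tensor* in the sense of Zhang, Sharan, Charikar and Liang [17]. They showed that about $\sqrt{2m}$ coordinates are enough to fit $m$ entries of such a tensor without spurious local minima. Their model is linear in a Gram matrix, which is not true of a general $\ell_p$ distance. We show that a similar dimension bound for comparisons still holds.

**Main Results.** We determine the order of $D_p(m)$ for every integer $p$ and for $p=\infty$.

**Theorem 1.**

1. *For $1<p<\infty$ we have $D_p(m)\le 8\sqrt m$, and $D_1(m)=O(\sqrt m)$.*
2. *For every fixed integer $p\ge1$ we have $D_p(m)=\Omega(\sqrt m)$. For every fixed real $p\ge1$ we have $D_p(m)=\Omega(\sqrt m/\log m)$.*
3. *$D_\infty(m)=\Theta(\sqrt{m\log m})$.*

The upper bounds do not depend on the number of items. For non-integer $p$, a factor of $\log m$ remains between our upper and lower bounds.

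Our technique for $1<p<\infty$ resembles the argument in [17]. There, a bad stationary point $U$ supplies multipliers $z_t$, one per observation, with $(\sum_t z_tA_t+\cdots+C)U=0$. Once $U$ has about $\sqrt{2m}$ columns, the matrices $C$ that allow such a point form a set of deficient dimension, so a perturbation avoids them.

We also rule out multipliers by over-parameterizing, perturbing and counting dimensions. What we perturb is the embedding itself, within the set where all compared distances are equal. When no nonzero multipliers exist, these distances can be adjusted independently, and hence put in any order.

**Summary.** Up to a constant factor, no finite $p$ needs more dimensions in the worst case than the quadratic model. The $\ell_\infty$ norm needs more, by a factor of $\Theta(\sqrt{\log m})$.

**Notations.** We write $[n]=\{1,\dots,n\}$, $e_i$ for the standard basis vectors, and $x(l)$ for the $l$-th coordinate of $x$. The space $\ell_p^d$ is $\mathbb R^d$ with the norm $\|\cdot\|_p$. The nuclear norm of a matrix is $\|\cdot\|_*$. The symbol $C_p$ denotes a constant that depends only on $p$ and may change between occurrences.

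**Organization.** Section 2 restates the problem in terms of graphs, and Section 3 reviews related work. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 concludes. Appendix A contains the proof deferred from Section 5.

## 2 Preliminaries

The *comparison graph* of a set of triplets has the edges $xy$ and $xz$ for each triplet $(x,y,z)$. Items in no triplet can be placed anywhere, so we discard them.

A graph is *$r$-degenerate* if every subgraph has a vertex of degree at most $r$. Equivalently, the vertices can be numbered $1,\dots,n$ so that each $v$ has at most $r$ earlier neighbors. We fix such a numbering and write $B(v)$ for the set of earlier neighbors of $v$. Greedy coloring in this order gives a proper coloring with $r+1$ colors.

**Example 1 (Contrastive data).** For $m$ triplets, the comparison graph has at most $2m$ edges and $3m$ vertices. A subgraph of minimum degree $r$ has at least $r(r+1)/2$ edges. Hence the graph is $r$-degenerate for some $r<2\sqrt m$.

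**Example 2 (Nearest neighbors).** Given a metric on $n$ items with distinct distances, we wish to preserve each item's ranking of its $k$ nearest neighbors. Join each item to these neighbors. Any $s$ vertices span at most $ks$ edges, so this graph is $2k$-degenerate.

## 3 Related Work

We first review the dimension of ordinal embeddings. Bilu and Linial [7] showed that ordering all distances among $n$ points takes $\Theta(n)$ dimensions in $\ell_2$ and in $\ell_\infty$. Perturbing an equilateral configuration is a classical device in this setting. Chatziafratis and Indyk [10] proved lower bounds for triplets and nearest neighbors.

The closest work is [6], which introduced the use of degeneracy and arboricity for this problem. For Example 2 it gives dimension $\Theta(k)$ in $\ell_2$ and $\tilde O(k^2)$ in $\ell_p$. Other work studies sample complexity [2, 5] and the loss of accuracy when the dimension is too small [4].

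Next, we describe a related argument and the sources of our tools.

- The related perturbation argument of [17] builds on Boumal, Voroninski and Bandeira [9] and on Du and Lee [12].
- Placing vertices one at a time in general position goes back at least to Lovász, Saks and Schrijver [15].
- Independence of $\ell_p$ edge lengths at generic placements is studied in rigidity theory [11]. We need it at a placement where all edges have equal length, which is not generic.
- Our $\ell_\infty$ bounds are modeled on results about boxicity and order dimension. Adiga, Chandran and Mathew [1] bound cubicity by degeneracy times $O(\log n)$. Esperet [14] shows that graphs with $m$ edges have boxicity $O(\sqrt{m\log m})$, which is tight by the work of Erdős, Kierstead and Trotter [13].

The boxicity lower bound constrains every non-edge, so it does not give an instance with few triplets. We prove a version in which the far pairs are sparse as well.

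## 4 Embedding Guarantees

We prove that the edges of the comparison graph can be given any lengths that are close enough to each other.

**Definition (Free graph).** A graph $G=([n],E)$ is *free* in a normed space if there is an $\eta>0$ with the following property. For every $\lambda\in[1,1+\eta]^E$, there are points $x_1,\dots,x_n$ with $\|x_u-x_v\|=\lambda_{uv}$ for all $uv\in E$.

If the comparison graph of a consistent set of triplets is free, then the triplets can be satisfied. Take a metric that satisfies them, and map its values into $[1,1+\eta]$ by an increasing affine function.

**Theorem 2.** *Let $G$ be a graph on $n\ge2$ vertices, and let $r\ge1$ be an integer.*

*(a) If $G$ is $r$-degenerate, it is free in $\ell_p^{4r}$ for every $1<p<\infty$. The same holds for every norm on $\mathbb R^{4r}$ that is strictly convex, continuously differentiable away from $0$, and invariant under signed permutations of the coordinates.*

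*(b) If $G$ is $r$-degenerate and $r\ge2$, it is free in $\ell_1^d$ for some $d\le24r\,(4+\ln n/\ln r)$.*

*(c) If deleting a vertex set $W$ makes $G$ $r$-degenerate, then $G$ is free in $\ell_\infty^d$ for $d=|W|+\lceil2e(r+2)\ln n\rceil$. Moreover, all non-adjacent pairs can be kept at distance greater than $1+\eta$.*

The upper bounds of Theorem 1 follow from Example 1. For $1<p<\infty$, part (a) gives $4r<8\sqrt m$. For $p=1$, apply (b) with $r=\lceil2\sqrt m\rceil$, so that $n\le r^2$. For $p=\infty$, apply (c) with $r=\lceil\sqrt{m/\ln m}\rceil$, taking for $W$ the at most $4m/r$ vertices of degree above $r$.

**Proof overview.** For (a), we place one anchor per color at the vertices of an equilateral simplex. Putting every vertex on its anchor makes all edges equal, but their lengths need not be adjustable independently. We therefore move the vertices off their anchors one at a time while preserving all edge lengths. Each vertex has at least $2r$ degrees of freedom. It must avoid only subspaces of dimension less than $2r$.

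This argument needs strict convexity, so the two endpoint norms are treated separately. For (b), we work near orthogonal sign vectors, where the $\ell_1$ distance becomes an inner product. For (c), we use random coordinates that never overstretch an edge and that match many edge lengths exactly.

**Smooth norms.** Let $g(x)$ be the gradient of the norm at $x\ne0$. The map $g$ is continuous, and it is injective on the unit sphere. Indeed, if $g(x)=g(y)$ for unit vectors $x,y$, then
$$\|(x+y)/2\|\ge\langle g(x),(x+y)/2\rangle=1,$$
and strict convexity gives $x=y$.

**Lemma 3.** *In the setting of Theorem 2(a), there are points $x_1,\dots,x_n$ such that every edge has length $1$ and, for every $v$, the vectors $g(x_v-x_u)$ with $u\in B(v)$ are linearly independent.*

*Proof.* Fix a proper coloring $c:[n]\to[r+1]$. The anchors $a_i=e_i/\|e_1-e_2\|$, for $i\in[r+1]$, are at pairwise distance $1$. The vector $g(a_i-a_j)$ is fixed by every signed permutation that fixes $e_i-e_j$. It is therefore a nonzero multiple of $e_i-e_j$.

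We place the vertices in order. At any time, let $Y_w$ be the list consisting of the $r$ anchors $a_i$ with $i\ne c(w)$, together with the points $x_u$ for those $u\in B(w)$ that have been placed. We maintain two conditions.

- **(I)** Every placed $x_w$ is at distance $1$ from all points of $Y_w$.
- **(II)** For every unplaced $w$, the vectors $g(a_{c(w)}-y)$ with $y\in Y_w$ are linearly independent.

Initially (II) holds because, for fixed $i$, the vectors $e_i-e_j$ with $j\ne i$ are independent.

Suppose that $v$ is next, and consider the equations
$$\|x-y\|=1,\qquad y\in Y_v. \tag{1}$$
There are at most $2r$ of them. The point $x=a_{c(v)}$ is a solution: every $u\in B(v)$ has $c(u)\neq c(v)$, so $a_{c(v)}\in Y_u$ and (I) applies. By (II), the gradients of the equations are independent at this solution.

Near $a_{c(v)}$, the solutions of (1) therefore form a $C^1$ manifold $M$ of dimension at least $4r-2r=2r$. Shrink $M$ so that the gradients $g(x-y)$, $y\in Y_v$, are independent at every $x\in M$. Any choice of $x_v\in M$ now gives (I) and the independence required at $v$.

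It remains to preserve (II). Let $w$ be a later neighbor of $v$, and let $L_w$ be the span of the vectors currently listed in (II) for $w$. Since $v$ has not been placed, $\dim L_w\le2r-1$. The choices to avoid are
$$Z_w=\{x\in M:\ g(a_{c(w)}-x)\in L_w\}.$$
This set is closed in $M$. Since $a_{c(w)}\in Y_v$, the vector $a_{c(w)}-x$ has norm $1$ for all $x\in M$. Hence $x\mapsto g(a_{c(w)}-x)$ is continuous and injective on $M$.

If $Z_w$ had an interior point, we would obtain a continuous injection from an open subset of $\mathbb R^{2r}$ into $\mathbb R^{2r-1}$. This contradicts invariance of domain. So each $Z_w$ is nowhere dense, and we choose $x_v$ outside their finite union. ∎

*Proof of Theorem 2(a).* Let $F(x_1,\dots,x_n)=(\|x_u-x_v\|)_{uv\in E}$. At the placement from Lemma 3, suppose that
$$\sum_{uv\in E}z_{uv}\nabla F_{uv}=0. \tag{2}$$
For $\ell_2$, this is the stationarity equation of [17] without its regularizers.

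If $z\ne0$, let $v$ be the last vertex incident to an edge with a nonzero multiplier. The $x_v$-component of (2) is
$$\sum_{u\in B(v)}z_{uv}\,g(x_v-x_u)=0,$$
which contradicts Lemma 3. Thus the Jacobian of $F$ is surjective, and the image of $F$ contains a neighborhood of the all-ones vector. ∎

**The $\ell_1$ norm.** We first construct sign vectors from several random colorings. The union bound below is the standard one for sparse random matrices.

**Lemma 4.** *In the setting of Theorem 2(b), there are vectors $s_1,\dots,s_n\in\{\pm1\}^d$ such that adjacent vertices receive orthogonal vectors and, for every $v$, the vectors $s_u$ with $u\in B(v)$ are linearly independent.*

*Proof.* Let $\chi$ be a power of two with $12r\le\chi<24r$, and let $t=3+\lceil\ln n/\ln r\rceil$. Draw $t$ independent proper colorings with $\chi$ colors. In each one, the vertices choose in order, and $v$ takes a uniformly random color not used on $B(v)$. At least $11r$ colors are always available.

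Identify the colors with the rows of a $\chi\times\chi$ Hadamard matrix. Let $s_v$ be the concatenation of the $t$ rows assigned to $v$. Then $d=t\chi$ satisfies the stated bound, and adjacent vertices receive orthogonal vectors.

Suppose that $S\subseteq B(v)$ is the support of a linear dependence, and put $s=|S|\ge2$. Hadamard rows are independent, so in each coloring no color appears exactly once on $S$. Hence at least $s/2$ members of $S$ repeat the color of an earlier member.

Given the past, each member does so with probability at most $s/(11r)$. For one coloring, the event thus has probability at most
$$2^s\Big(\frac{s}{11r}\Big)^{s/2}\le\Big(\frac{s}{er}\Big)^{s/2}.$$
There are at most $n(er/s)^s$ choices of $(v,S)$ with $|S|=s$, and $(s/(er))^s$ is decreasing on $[2,r]$. The total failure probability is at most
$$n\sum_{s=2}^r\Big(\frac{s}{er}\Big)^{s(t-2)/2}<n\,r^{3-t}\le1.\qquad ∎$$

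*Proof of Theorem 2(b).* We prove the following statement by induction on $v$. For every $\varepsilon\in(0,1)$ there is an $\eta>0$ such that any lengths in $[d,d+\eta]$ on the edges within $[v]$ are realized by points with $\|x_u-s_u\|_\infty\le\varepsilon$. The case $v=n$ gives the theorem after scaling.

For $v=1$, take $x_1=s_1$. For the inductive step, place the earlier vertices with a tolerance $\varepsilon'\le\varepsilon/4$. We look for
$$x_v=(1-\varepsilon/2)s_v+h,\qquad\|h\|_\infty\le\varepsilon/4.$$
Such a point satisfies $\|x_v-s_v\|_\infty\le\varepsilon$.

For $u<v$ and every coordinate $l$, we have $s_u(l)x_u(l)\ge1-\varepsilon/4\ge|x_v(l)|$. So for $u\in B(v)$, orthogonality gives
$$\|x_u-x_v\|_1=\langle s_u,x_u-x_v\rangle=\langle s_u,x_u\rangle-\langle s_u,h\rangle.$$
We must therefore solve the linear system
$$\langle s_u,h\rangle=\langle s_u,x_u\rangle-\lambda_{uv},\qquad u\in B(v).$$
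Its rows are independent by Lemma 4, and its right-hand sides have absolute value at most $d\varepsilon'+\eta$. It has a solution with $\|h\|_\infty\le C(d\varepsilon'+\eta)$, where $C$ depends only on the sign vectors. Choosing first $\varepsilon'$ and then $\eta$ small enough completes the step. ∎

**The $\ell_\infty$ norm.** Each coordinate is a truncated distance to a random set, as in a Fréchet embedding. Small offsets give earlier vertices priority.

*Proof of Theorem 2(c).* Number the vertices so that every $v\notin W$ has at most $r$ earlier neighbors outside $W$. Let $\eta=1/(4n)$ and $\lambda\in[1,1+\eta]^E$. For $A\subseteq[n]$, define
$$f_A(v)=\begin{cases}\dfrac{v}{2n},&v\in A,\\[2mm]\min\Big(\{2\}\cup\Big\{\dfrac{u}{2n}+\lambda_{uv}:u\in A,\ uv\in E\Big\}\Big),&v\notin A.\end{cases}$$
The values lie in $(0,1/2]$ on $A$ and in $(1,2]$ outside $A$. Together with the definition of the minimum, this gives $|f_A(u)-f_A(v)|\le\lambda_{uv}$ on every edge.

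Say that $A$ *serves* a pair $\{u,v\}$ if $|f_A(u)-f_A(v)|$ equals $\lambda_{uv}$ when $uv$ is an edge, and exceeds $1+\eta$ when it is not. It suffices to find $d$ sets that together serve all pairs, and to use their functions as coordinates.

The set $\{w\}$ serves every pair containing $w$. We use one such coordinate for each $w\in W$.

For the other pairs, include each vertex outside $W$ in $A$ independently with probability $1/(r+2)$. Let $u<v$ lie outside $W$. With probability at least
$$\frac1{r+2}\Big(1-\frac1{r+2}\Big)^{r+1}\ge\frac1{e(r+2)},$$
the set $A$ contains $u$, omits $v$, and omits every earlier neighbor of $v$ other than $u$.

On this event, every term in the minimum defining $f_A(v)$, except the term of $u$ if present, exceeds $f_A(u)+1+\eta$. Hence $A$ serves $\{u,v\}$. After $\lceil2e(r+2)\ln n\rceil$ independent draws, a given pair is unserved with probability at most $n^{-2}$. A union bound finishes the proof. ∎

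**Nearest neighbors.** Applying Theorem 2 to Example 2 gives the following.

**Corollary 5.** *Let $2\le k<n$. The $k$-nearest-neighbor rankings of any $n$-point metric with distinct distances can be preserved in*

- *$8k$ dimensions for $1<p<\infty$;*
- *$O(k\log n/\log k)$ dimensions for $p=1$;*
- *$O(k\log n)$ dimensions for $p=\infty$.*

*In the last case, the $k$ nearest neighbors of each item also remain its $k$ nearest neighbors.*

The final claim holds because the edges keep their original order and all non-edges are longer than all edges.

**Discussions.** These results concern exact representability. The margin $\eta$ in parts (a) and (b) can be very small, and we make no claim about the running time of the construction in (a). Theorem 2 also covers comparisons between disjoint pairs, since it realizes every ordering of the edges.

## 5 Lower Bounds

### 5.1 The $\ell_\infty$ Norm

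Take $N$ *queries* and $N$ *targets*. Some query–target pairs will be labeled *near* and some *far*. An embedding *respects* the labeling if every query is strictly closer to each of its near targets than to each of its far targets.

**Proposition 6.** *For all large $N$, there is a labeling with at most $3N/\ln N$ labeled pairs per query that no embedding in $\ell_\infty^d$ with $d\le N/200$ respects.*

To obtain triplets, list the near targets of each query followed by its far targets, and compare consecutive entries. Different queries involve different pairs, so these triplets are consistent. There are at most $3N^2/\ln N$ of them. This proves $D_\infty(m)=\Omega(\sqrt{m\log m})$.

*Proof.* Set
$$\rho=1/\ln N,\qquad T=\lceil3\ln^2N\rceil,\qquad d=\lfloor N/200\rfloor,\qquad s=2d.$$
Label the pairs independently: near with probability $\rho$, far with probability $\rho$, and otherwise not at all. The bound on labeled pairs per query holds with probability $1-o(1)$ by Chernoff's inequality. Also, with probability at least $1-N^{2T}e^{-\rho T^2}=1-o(1)$,
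$$\text{any $T$ queries and $T$ targets contain a near pair.} \tag{3}$$

*Step 1: an embedding has a short description.* A *scheme* consists of $s$ sequences of $T$ distinct targets and $s$ sequences of $T$ distinct queries. It *covers* a pair $(q,v)$ if one of the following holds:

- $v$ occurs in a sequence in which none of its predecessors is near $q$;
- $q$ occurs in a sequence in which none of its predecessors is near $v$.

We claim that, under (3), an embedding that respects the labeling yields a scheme covering every far pair.

For each coordinate $l$ and sign $\sigma$, sort the targets by decreasing $\sigma x_v(l)$. Let $h(q)$ be the length of the longest prefix containing no target near $q$, and sort the queries by decreasing $h(q)$. Put the first $T$ entries of both lists into the scheme.

Given a far pair $(q,v)$, choose $l,\sigma$ with $\sigma(x_v(l)-x_q(l))=\|x_v-x_q\|_\infty$. In the corresponding list, $v$ precedes all targets near $q$. Let $i$ and $j$ be the positions of $v$ and $q$ in the two lists. Then $h(q)\ge i$, so the first $i$ targets and the first $j$ queries contain no near pair. By (3), $i<T$ or $j<T$. In either case $(q,v)$ is covered.

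*Step 2: most points are rarely covered.* Fix a scheme, independently of the labeling. Fewer than $s$ targets occur in more than $T$ sequences. Delete them from all sequences, and call the resulting sequences *pruned*. At most $s$ targets come first in a pruned sequence.

For each target $v$ of neither kind, let
$$\kappa(v)=\sum-\ln(1-e^{-\rho j}).$$
The sum is over the pruned sequences containing $v$, and $j\ge1$ is the number of predecessors of $v$ in the sequence. Then
$$\sum_v\kappa(v)\le s\int_0^\infty-\ln(1-e^{-\rho y})\,dy=\frac{\pi^2s}{6\rho}\le\frac{N\ln N}{60}.$$
So at least $N-2s-N/6\ge N/2$ of these targets have $\kappa(v)\le(\ln N)/10$. Call them *good*.

Let $\Gamma(v)$ consist of $v$ and its predecessors in all pruned sequences. Each $\Gamma(v)$ has at most $T^2$ elements, and each target belongs to at most $T^2$ of these sets. We can therefore greedily select at least $N/(2T^4)$ good targets whose sets $\Gamma(v)$ are disjoint. Select good queries in the same way.

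*Step 3: independent trials.* For a selected query $q$ and a selected target $v$, let $\mathcal E_{qv}$ be the event that all of the following hold:

- $(q,v)$ is far;
- in every pruned sequence containing $v$, some predecessor of $v$ is near $q$;
- in every pruned sequence containing $q$, some predecessor of $q$ is near $v$.

On this event, $(q,v)$ is an uncovered far pair.

A given set of $j$ predecessors contains a near one with probability at least $1-e^{-\rho j}$. Increasing events of independent bits are positively correlated (Harris's inequality). The second condition therefore has probability at least $e^{-\kappa(v)}\ge N^{-1/10}$, and the third likewise has probability at least $N^{-1/10}$. The three conditions involve disjoint sets of pairs, so $\Pr[\mathcal E_{qv}]\ge\rho N^{-1/5}$.

The event $\mathcal E_{qv}$ depends only on the labels in $\Gamma(q)\times\Gamma(v)$. These blocks are disjoint, so the events are independent. The fixed scheme thus covers all far pairs with probability at most
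$$\exp\big(-\rho N^{9/5}/(4T^8)\big).$$
There are at most $N^{2sT}=\exp(O(N\ln^3N))$ schemes. With probability $1-o(1)$, none of them covers all far pairs, and Step 1 completes the proof. ∎

### 5.2 Finite $p$

Part 2 of Theorem 1 follows from the next proposition, which is proved in Appendix A.

**Proposition 7.** *Fix $1\le p<\infty$ and let $N\to\infty$.*

*(a) If $p$ is an integer, there are $N$ queries, each with a ranking of the same $N$ targets, that require dimension $\Omega(N)$ in $\ell_p$. These rankings are specified by fewer than $N^2$ triplets.*

*(b) For any $p$, there is a consistent set of at most $3N^2$ triplets that requires dimension $\Omega(N/\log N)$ in $\ell_p$.*

The instances in Propositions 6 and 7(a) also arise from nearest-neighbor rankings. Assign distinct distances in $[1,2]$, with the ranked pairs shortest and in the required order. Any such assignment is a metric.

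Taking $N=k$ gives a lower bound of $\Omega(k)$ for integer $p$ and $n\ge2k$. Taking $N=\lfloor(k\ln k)/3\rfloor$ gives $\Omega(k\log k)$ for $p=\infty$ and $n\ge k\ln k$. In these ranges, Corollary 5 is optimal for every integer $p\ge2$. It is also optimal for $p\in\{1,\infty\}$ when $n$ is polynomial in $k$.

## 6 Conclusions and Future Work

We showed that $m$ consistent comparisons need $\Theta(\sqrt m)$ dimensions in the worst case in $\ell_p$ for every integer $p$, and $\Theta(\sqrt{m\log m})$ dimensions in $\ell_\infty$. The $O(\sqrt m)$ upper bound holds for all finite $p$, so this rate does not depend on the model being quadratic.

Two questions remain. First, can the logarithm be removed from the lower bound for non-integer $p$? Second, for finite $p$, do $\tilde O(k)$ dimensions suffice to preserve the identity of the $k$ nearest neighbors as well as their order?

## Appendix A: Proof of Proposition 7

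Part (a) is a standard sign-pattern count, as in [2, 6].

*Proof of Proposition 7(a).* Warren's theorem [16] states that $M\ge\nu$ real polynomials of degree at most $p$ in $\nu$ variables take at most $(4epM/\nu)^\nu$ sign patterns with no zero entry.

Suppose that all $(N!)^N$ choices of rankings can be realized in $\ell_p^d$, where $d\le N/2$. Fix the order of the $2N$ points in each coordinate, breaking ties arbitrarily. There are at most $(2N)^{2Nd}$ ways to do so.

Given these orders, the quantities $\|x_q-x_v\|_p^p-\|x_q-x_{v'}\|_p^p$ are at most $N^3$ polynomials of degree at most $p$ in $2Nd$ variables. Their signs determine the rankings. Hence
$$(N/e)^{N^2}\le(N!)^N\le(4epN^3)^{2Nd},$$
which gives $d\ge(1/6-o(1))N$. ∎

For non-integer $p$ the distances are not piecewise polynomial. Instead, we force a margin and then count rounded embeddings. The margin comes from a bound on nearly equilateral sets. Its proof follows the rank method of Alon and Pudlák [3], who obtained the same bound for exactly equilateral sets and odd $p$.

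**Lemma 8.** *If $x_1,\dots,x_N\in\ell_p^d$ satisfy $1\le\|x_i-x_j\|_p^p\le1+1/(4N)$ for all $i\ne j$, then $N\le C_p\,d\ln(2d)$.*

*Proof.* Translate so that $x_1=0$. Then $\|x_i\|_p^p\le2$ for all $i$. For $|t|\le2$, define the *scale* $\operatorname{sc}(t)$ as the least integer power of two that is at least $\max(|t|,1/d)$. There are at most $2+\log_2d$ scales, and
$$\sum_{l=1}^d\operatorname{sc}(x_i(l))^p\le2^p\big(\|x_i\|_p^p+d^{1-p}\big)\le3\cdot2^p. \tag{4}$$

Fix a coordinate $l$ and write $t_i=x_i(l)$. Let $I_\alpha=\{i:\operatorname{sc}(t_i)=\alpha\}$ and $\mu_\alpha=|I_\alpha|\alpha^p$. We approximate the matrix $(|t_i-t_j|^p)_{ij}$ on each block $I_\alpha\times I_\beta$ with $\beta\le\alpha$. The other blocks are handled by transposition.

A rank-one matrix on this block whose entries have modulus at most $\theta\alpha^p$ has nuclear norm at most
$$\theta\alpha^p\sqrt{|I_\alpha||I_\beta|}=\theta(\alpha/\beta)^{p/2}\sqrt{\mu_\alpha\mu_\beta}. \tag{5}$$
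Let $K\ge p/2+1$ be an integer, to be chosen below.

*Case $\beta\ge\alpha/2$.* On $[-2,2]$, expand $|u|^p=\sum_{k\in\mathbb Z}c_ke^{\mathrm i\pi ku/2}$. The periodic extension is Lipschitz and its derivative has bounded variation, so $|c_k|\le C_p/k^2$ for $k\ne0$.

Substitute $u=(t_i-t_j)/\alpha$ and multiply by $\alpha^p$. Each term has rank at most one. The terms with $|k|\le K$ form a real matrix of rank at most $2K+1$. By (5), the remainder has nuclear norm at most $(C_p/K)\sqrt{\mu_\alpha\mu_\beta}$.

*Case $\beta\le\alpha/4$.* Here $\alpha\ge4/d$, so $|t_i|>\alpha/2$ and $|t_j/t_i|\le2\beta/\alpha\le1/2$. Expand
$$|t_i-t_j|^p=|t_i|^p\sum_{k\ge0}\binom pk(-t_j/t_i)^k.$$
The binomial coefficients are bounded in absolute value by $C_p$. For fixed $\alpha$, the terms with $k\le K$ have rank at most $K+1$ on the union of all these blocks. By (5), the remainder on one block has nuclear norm at most $C_p(2\beta/\alpha)^{K-p/2}\sqrt{\mu_\alpha\mu_\beta}$.

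Now sum over the blocks, using $2\sqrt{\mu_\alpha\mu_\beta}\le\mu_\alpha+\mu_\beta$ and the geometric decay in $\alpha/\beta$. The retained terms have total rank $O(K\ln(2d))$. The remainders have total nuclear norm at most $(C_p/K)\sum_\alpha\mu_\alpha$.

Next sum over the coordinates and use (4). For $K$ large enough in terms of $p$, the matrix $D=(\|x_i-x_j\|_p^p)_{ij}$ satisfies
$$D=L+R,\qquad\operatorname{rank}L\le C_p\,d\ln(2d),\qquad\|R\|_*\le N/4.$$

By hypothesis, $D=J-I+F$, where $J$ is the all-ones matrix and $|F_{ij}|\le1/(4N)$. In particular $\|F\|_*\le N/4$. We have $I=(J-L)+(F-R)$. Let $\Pi$ be the orthogonal projector onto $\ker(J-L)$. Then
$$N-\operatorname{rank}(J-L)=\operatorname{tr}\Pi=\operatorname{tr}\big((F-R)\Pi\big)\le N/2.$$
Thus $N\le2(\operatorname{rank}L+1)$. ∎

*Proof of Proposition 7(b).* Take items $o,v_1,\dots,v_N,w_1,\dots,w_N$, and let $H$ be any graph on the $v_i$. List $N^2$ pairs in the following order:

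1. the pairs $ov_i$ and the edges of $H$;
2. all pairs $w_iw_j$;
3. the non-edges of $H$.

We force the distances to increase along this list. Write two consecutive pairs as $ab$ and $a'b'$ with $b\ne a'$. Add a new item $z$ and the triplets $(b,a,z)$, $(z,b,a')$ and $(a',z,b')$. They require the lengths of $ab$, $bz$, $za'$ and $a'b'$ to increase in that order. The resulting instance is consistent and has at most $3N^2$ triplets.

Suppose that this instance can be satisfied in $\ell_p^d$ for every $H$. We may assume that $d<N$ and that $N$ exceeds the bound in Lemma 8, since otherwise $d=\Omega(N/\log N)$ already.

Put $o$ at the origin, and scale so that the smallest distance among the $w_i$ is $1$. By Lemma 8, the largest such distance exceeds
$$\big(1+1/(4N)\big)^{1/p}\ge1+\gamma,\qquad\text{where }\gamma=1/(8pN).$$
Hence every $v_i$ lies in $[-1,1]^d$, the edges of $H$ have length below $1$, and its non-edges have length above $1+\gamma$.

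Round each coordinate of each $v_i$ to the nearest multiple of $\gamma/(4d)$. Every distance changes by at most $\gamma/4$, so the rounded points determine $H$. Therefore
$$2^{N(N-1)/2}\le(8d/\gamma+3)^{Nd},$$
and $d=\Omega(N/\log N)$. ∎
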